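\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GL}{G_{\LL}}
\newcommand{\Nin}{\mathcal{N}_i^{\rm in}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Relay}{\textup{\textsc{Relay}}}
\newcommand{\Sweep}{\textup{\textsc{Sweep}}}
\newcommand{\Collect}{\textup{\textsc{Collect}}}
\newcommand{\Census}{\textup{\textsc{Census}}}

\title{Learning Trust Over Directed Graphs in Order-Optimal Time\\ with Messages of Logarithmic or Larger Size}
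\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the legitimate agents of a directed network can identify all malicious agents from stochastic observations of trust. Akg\"un, Day\i, Gil and Nedi\'c showed that this can be done almost surely. For $N$ agents, their messages consist of $N$ real numbers and their time bound is exponential in the diameter. Suppose that the $n$ legitimate agents induce a strongly connected graph of diameter $D$, that trust observations have bias at least $\varepsilon$, and that agents broadcast $B\ge\log_2N$ bits per synchronous round. We give a randomized protocol whose opinions become exactly and permanently correct in expected time
\[
O\!\left(\frac{\log N}{\varepsilon^2}+D+\frac{n\log(eN/n)}{B}\right)
\]
under arbitrary malicious behavior. We also prove a matching worst-case lower bound for all protocols. The protocol does not know $n$, $D$ or $\varepsilon$, and it does not need each malicious agent to be observed by a legitimate one. Finally, we show that the earlier protocol can take exponential time even with noiseless observations.
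\end{abstract}

\section{Introduction}

Many algorithms for consensus and optimization over directed graphs require an agent to know which of its out-neighbors are cooperating. Physical side information, such as wireless fingerprints, gives noisy evidence about whether a sender is legitimate \cite{gil,yemini}. On a one-way link, however, only the receiver obtains this evidence. Everyone else must learn it through the network, which is also carrying the messages of malicious agents. \textbf{\emph{The goal of this paper is to determine how many rounds this learning takes when messages have a bounded number of bits.}}

Akg\"un, Day\i, Gil and Nedi\'c \cite{source} introduced the problem and solved it with an averaging rule. Each agent judges its in-neighbors directly, and for every other agent it averages the opinions of the in-neighbors that it trusts. Their main theorem says that all opinions converge almost surely to the truth, provided that the legitimate agents are strongly connected and every malicious agent has a legitimate observer. Each message is a vector of $N$ real numbers. Once all in-neighbors are classified correctly, their bound on the remaining time has order $l\cdot\deg_{\max}^{\,l}$, where $l$ is the diameter and $\deg_{\max}$ is the largest in-degree. The same rule was later used for resilient optimization \cite{rp3}. Other later work treats the classification of direct neighbors under intermittent and dynamic attacks \cite{aydin,dynamic}, and the vetting of mobile robots \cite{vetting}. We know of no earlier determination of the optimal learning time under a limit on message size.

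The closest tools come from distributed computing. The pipelining method of Lenzen and Peleg \cite{lp}, which Pontecorvi and Ramachandran \cite{pr} streamlined for directed graphs, can spread the labels of $n$ agents in $O(D+n\log N/B)$ rounds when there are no faults. This spends $\log N$ bits on each label, although a dense set of labels can be described with $O(1)$ bits per label. With two-way links the loss is avoided by merging sets along a breadth-first tree. With one-way links an agent does not know its distance \emph{to} the root, so it does not know when to transmit, and sending these distances to the agents costs a logarithmic number of bits for each of them again. Kuhn and Oshman \cite{ko} showed that aggregation is inherently harder in directed networks. For example, exact counting needs $\Omega(n/B)$ rounds even at diameter two.

Our main technical step removes this logarithmic loss. Only a $1/\log N$ fraction of the agents, chosen at random, have their distances to the root announced. All labels are then routed to these agents in a constant number of stages. Each stage finds the agents that are already close to a sampled agent. The others must have small out-neighborhoods, so the next stage can flood through them for longer with little congestion. We combine this staged routing with several known ideas: pipelining \cite{lp,pr}, random hitting sets \cite{uy}, landmark lower bounds on distances \cite{gh}, and repeating a computation to flush out earlier errors \cite{av}.

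Our contributions are the following, for synchronous networks whose legitimate agents are strongly connected. i) We give a protocol that reaches the exact trust vector in almost surely finite time, even if some malicious agents are never observed. ii) For $B\ge\log_2N$, we bound its expected learning time by $O(\varepsilon^{-2}\log N+D+n\log(eN/n)/B)$. For smaller $B$ only the term $D$ changes, to $D\lceil\log_2N/B\rceil$. iii) We prove that no protocol improves on the first of these bounds by more than a constant factor in the worst case. iv) We show that the averaging rule can need $2^{N-5}$ rounds, and that a protocol which succeeds whenever the legitimate agents are strongly connected cannot be guaranteed to succeed on any other network.

\section{Problem Formulation}

We use the model of \cite{source} with an added limit on message size. The agents $V=\{1,\dots,N\}$, $N\ge2$, communicate over a fixed directed graph $G=(V,E)$ with self-loops. An edge $(j,i)$ means that $i$ hears $j$, and $\Nin=\{j:(j,i)\in E\}$. An unknown nonempty set $\LL\subseteq V$ of agents is \emph{legitimate}, and the agents in $\MM=V\setminus\LL$ are \emph{malicious}. We write $\GL$ for the subgraph induced by $\LL$.

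In each round $t=1,2,\dots$, a legitimate agent broadcasts one binary string of length at most $B$ to its out-neighbors. If it has nothing to say, it sends a blank message. It then receives the messages of its in-neighbors and knows who sent each one. An agent knows $N$, $B$, the round number, its own label and the labels of its neighbors, and it may toss private coins. Both $G$ and $\LL$ are fixed before any coin is tossed. Malicious agents may collude, see all states and coins, and send arbitrary messages that differ between recipients.

\begin{definition}[Trust Observations and Opinions]
In round $t$, agent $i\in\LL$ obtains a trust observation $\alpha_{ij}(t)\in[0,1]$ for each $j\in\Nin\setminus\{i\}$. At the end of the round it holds an opinion $o_{iq}(t)\in[0,1]$ about each $q\in V$. It trusts $q$ when $o_{iq}(t)\ge1/2$.
\end{definition}

\begin{definition}[Learning Time]
The learning time $\Tm$ is the least $t\ge1$ such that, in every round $s\ge t$, every legitimate agent trusts exactly the agents in $\LL$. If there is no such $t$, then $\Tm=\infty$.
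\end{definition}

\begin{assumption}[Connectivity]\label{a:conn}
The graph $\GL$ is strongly connected.
\end{assumption}

\begin{assumption}[Informative Observations]\label{a:trust}
There is an $\varepsilon>0$ such that, for all $i\in\LL$, $j\in\Nin\setminus\{i\}$ and $t\ge1$, the conditional mean $\EE[\alpha_{ij}(t)\mid\alpha_{ij}(1),\dots,\alpha_{ij}(t-1)]$ is at least $1/2+\varepsilon$ if $j\in\LL$ and at most $1/2-\varepsilon$ if $j\in\MM$.
\end{assumption}

We let $D$ be the diameter of $\GL$, with $D=1$ if $|\LL|=1$. Both assumptions follow from those of \cite{source}. That paper also requires independent observations with constant means, and a legitimate out-neighbor for every malicious agent.

\begin{problem}
Under Assumptions~\ref{a:conn} and~\ref{a:trust}, find a protocol with $\Tm<\infty$ almost surely and with the smallest possible worst-case value of $\EE[\Tm]$.
\end{problem}

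\section{Learning Protocol}

Throughout, $\log$ has base two. We set
\[
\ell=\lceil\log N\rceil,\qquad H(n)=n\log(eN/n),\qquad b=\lfloor B/(3\ell)\rfloor .
\]
The function $H$ is increasing on $[1,N]$, where it satisfies $H(n)\ge n$. We describe the protocol for $B\ge3\ell$, in which case $b\ge B/(6\ell)$. Corollary~\ref{c:small} handles smaller messages. We write $\dist(u,v)$ for the distance from $u$ to $v$ in $\GL$.

As in \cite{yemini,source}, agent $i$ keeps the sums
\[
\beta_{ij}(t)=\sum_{s=1}^t\bigl(\alpha_{ij}(s)-1/2\bigr),\qquad j\in\Nin\setminus\{i\},
\]
and sets $\beta_{ii}(t)=1$. In round $t$ it discards the message of $j$ if $\beta_{ij}(t)<0$ or if the message is malformed. Over the remaining links, the agents repeatedly compile a list of the labels that can reach them. They use four routines. Each routine runs for a number of rounds known to everyone and counts rounds from its own start.

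\paragraph{\Relay.}
This is a batched form of the pipelining rule of \cite{lp,pr}. There is a set of \emph{items}, all of the same length of at most $2\ell$ bits, and each item has one owner. An agent keeps a lexicographically sorted list of records $(\delta,x)$, at most one for each item $x$. Initially it has $(0,x)$ for each item that it owns. The record $(\delta,x)$ in position $\pi\ge1$ is \emph{due} in round $\delta+\lceil\pi/b\rceil$.

In each round the agent broadcasts the records due in that round. On receiving $(\delta,x)$ with $\delta+1<N$, it stores $(\delta+1,x)$ if it has no record of $x$, or in place of a larger record of $x$. Both $\delta$ and $\lceil\pi/b\rceil$ are nondecreasing along the list. So at most $b$ records are due at once, and they fit in $3\ell b\le B$ bits.

\medskip
The other routines use integer guesses $d$ for $D$ and $n$ for $|\LL|$, with $1\le d<N$ and $\sqrt N\le n\le N$. Their parameters are
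\begin{gather*}
\sigma=\ell^3,\qquad g=\lceil\sqrt\ell\,\rceil,\qquad \kappa=\lceil\sqrt n\,\rceil,\qquad K=\lceil3n/\ell\rceil,\\
\rho=\lceil N/n\rceil,\qquad m=\left\lfloor\frac{B-\ell}{\lceil\log(e\rho)\rceil}\right\rfloor,\qquad \nu=\lfloor2n/m\rfloor+1 .
\end{gather*}
They are used only when $N\ge N_0$, where $N_0$ is an absolute constant such that
\begin{equation}\label{e:N0}
6\ell\sigma^{6g}\le N^{1/4}\quad\text{and}\quad Ne^{-\ell^2}+e^{-\sqrt N/(3\ell)}\le N^{-\ell}\qquad\text{for all }N\ge N_0 .
\end{equation}
Such a constant exists because $\log(\sigma^{6g})=O(\sqrt\ell\log\ell)$ and $N^{-\ell}\ge2^{-\ell^2}$. Note that $m\ge1$, since $\lceil\log(e\rho)\rceil\le\ell+2\le2\ell$.

\paragraph{\Sweep.}
This routine merges sets as sorted, compressed streams. Agent $v$ starts with a set $Y_v\subseteq V$, an \emph{offset} $a(v)\in\{0,\dots,d\}$ and a \emph{marker} $w_v=0$. It announces its offset in round $0$. Its \emph{predecessors} are the in-neighbors from which it received a strictly smaller offset. In each of the rounds $1,\dots,d+\nu$, it takes the largest integer $w\le N$ such that
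\begin{equation}\label{e:marker}
w\le w_v+m\rho,\qquad |Y_v\cap(w_v,w]|\le m,\qquad w\le w_u\ \text{ for all predecessors }u .
\end{equation}
Here $w_u$ is the last marker received from $u$, initially $0$. If $w>w_v$, the agent broadcasts $w$ and $Y_v\cap(w_v,w]$, and sets $w_v=w$. It adds to $Y_v$ all labels received from predecessors.

An interval of length $m\rho$ has at most $(e\rho)^m$ subsets of size at most $m$. A receiver knows the sender's previous marker, so the message fits in $\ell+m\lceil\log(e\rho)\rceil\le B$ bits.

\paragraph{\Collect.}
Some agents are \emph{hubs}, and each hub $z$ holds a set $X_z$. The routine delivers the union of these sets to everyone.
\begin{enumerate}[label=C\arabic*.,itemsep=1pt]
\item Run \Relay\ for $d+\lceil K/b\rceil$ rounds, with each hub owning its label. Agent $v$ learns the set $Z$ of hubs and the distances $\dist(z,v)$, $z\in Z$. The \emph{root} is $r=\min Z$.
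\item Run \Relay\ for $d+\lceil K/b\rceil$ rounds, with $r$ owning the items $(z,\dist(z,r))$, $z\in Z$.
\item Agent $v$ computes
\begin{equation}\label{e:phi}
\varphi(v)=\max\Bigl\{0,\ \max_{z\in Z}\bigl(\dist(z,r)-\dist(z,v)\bigr)\Bigr\}.
\end{equation}
Run \Sweep\ with $a(v)=d-\varphi(v)$. Each hub $z$ starts with $X_z$, and the other agents start with $\emptyset$.
\item Run \Sweep\ with $a(v)=\dist(r,v)$. The root starts with its final set from C3, and the other agents start with $\emptyset$. Each agent returns its final set.
\end{enumerate}
Under an attack or with unsuitable parameters, agents may obtain wrong or incomplete values. Each agent uses its own values, and replaces an undefined or out-of-range offset by $0$.

\paragraph{\Census.}
Before the first round of the protocol, each legitimate agent independently becomes a \emph{landmark} with probability $1/\ell$. This is the only use of coins. Let $S\subseteq\LL$ be the set of landmarks. At the start of \Census\ the hubs are the landmarks. There are seven stages $j=0,\dots,6$, and stage $j$ produces a set $A_j$ as follows.
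\begin{enumerate}[label=S\arabic*.,itemsep=1pt]
\item Each agent $v$ resets its \emph{bag} to $X_v=\{v\}$.
\item Run phases $p=j,j-1,\dots,1$, in this order. Phase $p$ has $\min\{g^p,d\}$ \emph{hops}, each lasting $\lceil\kappa/b\rceil$ rounds. If $v\notin A_{p-1}$ and $|X_v|\le\kappa$ at the start of a hop, then $v$ broadcasts that bag during the hop, $b$ labels per round. At the end of the hop, every agent adds the labels it heard to its bag.
\item Each agent with $|X_v|>\kappa$ becomes a hub for the rest of this run of \Census.
\item Run \Sweep\ with all offsets $0$ and $Y_v=X_v$. Afterwards, every agent adds all labels it heard to its bag.
\item Run \Collect\ on the bags of the hubs, and call the result $A_j$.
\end{enumerate}
The routine returns $A_6$. Lemma~\ref{l:length} shows that it lasts at most $1000(d+H(n)/B)$ rounds.

\paragraph{Epochs and opinions.}
Time is divided into epochs $k=0,1,\dots$. Epoch $k$ has two halves of $\tau_k=\min\{2^k,2N\}$ rounds each, and all routines start afresh in it. In the first half the agents run \Relay, each owning its label.

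For the second half, let $d=\lfloor\tau_k/2000\rfloor$ and let $n$ be the largest integer in $[\sqrt N,N]$ with $H(n)/B\le\tau_k/2000$. If $N\ge N_0$, $d\ge1$ and such an $n$ exists, the agents run \Census\ with these guesses. They send blank messages in all unused rounds.

The \emph{output} of agent $i$ in the epoch is the set of labels it learned in the first half, together with the set returned by \Census\ if that was run. Let $\widehat\LL_i(t)$ be its output in the last epoch completed by the end of round $t$, or $\emptyset$ if there is none. Its opinions are
\begin{equation}\label{e:opinion}
o_{iq}(t)=\begin{cases}
\mathbf 1_{\{\beta_{iq}(t)\ge0\}}&\text{if }q\in\Nin,\\
\mathbf 1_{\{q\in\widehat\LL_i(t)\}}&\text{if }q\notin\Nin .
\end{cases}
\end{equation}
In particular, a non-neighbor whose label does not arrive is distrusted. This is why malicious agents need not be observed.

\section{Analysis}

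We first show that, after a short random time, the malicious agents no longer affect any new epoch. We then prove that the routines work on the fault-free graph $\GL$. Together these facts give the main upper bound. The matching lower bound closes the section.

\subsection{Notation}
For $v\in\LL$, let $\Out(v,h)=\{u\in\LL:\dist(v,u)\le h\}$ and $\dist(v,S)=\min_{z\in S}\dist(v,z)$. Following \cite{source}, let $T_f$ be the least $t\ge1$ such that, for all $s\ge t$, $i\in\LL$ and $j\in\Nin$, we have $\beta_{ij}(s)\ge0$ if and only if $j\in\LL$. An epoch is \emph{clean} if its first round is at least $T_f$. Assumptions~\ref{a:conn} and~\ref{a:trust} hold throughout this section.

\subsection{Learning the In-Neighbors}

Exponential tail bounds for $T_f$ appear in \cite{yemini,source}. We include the standard martingale proof because Assumption~\ref{a:trust} allows dependence.

\begin{lemma}\label{l:Tf}
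For all integers $t\ge1$ we have $\Pr(T_f>t)\le N^2e^{-2\varepsilon^2t}$. Moreover, $\EE[T_f]\le1+(1+2\ln N)/(2\varepsilon^2)$.
\end{lemma}
\begin{proof}
Let $j\ne i$ be a legitimate in-neighbor of $i\in\LL$. By Hoeffding's lemma, $\exp(-4\varepsilon\beta_{ij}(s)+2\varepsilon^2s)$ is a supermartingale in $s$ that starts at $1$. If $\beta_{ij}(s)\le0$ for some $s\ge t$, it reaches $e^{2\varepsilon^2t}$. By Ville's maximal inequality, this has probability at most $e^{-2\varepsilon^2t}$. For a malicious $j$, apply the same argument to $-\beta_{ij}$. A union bound gives the first claim. The second follows from $\EE[T_f]\le1+\int_0^\infty\min\{1,N^2e^{-2\varepsilon^2t}\}\,dt$.
\end{proof}

\begin{lemma}\label{l:sound}
In a clean epoch, the routines run exactly as they would on $\GL$ without faults. Whatever the guesses and coins are, every bag, every set $Y_v$ and every output is a subset of $\LL$.
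\end{lemma}
\begin{proof}
Exactly the messages of legitimate in-neighbors are accepted, and the routines use no data from earlier epochs. All agents follow the same schedule and hear every marker of their legitimate in-neighbors, so all accepted messages are decoded correctly. The sets in question are built from labels of legitimate agents by taking unions and subsets.
\end{proof}

The next lemma reduces the problem to the analysis of a single clean epoch.

\begin{lemma}\label{l:epochs}
Let $1\le\theta\le2N$. Suppose that all legitimate agents output $\LL$ in every clean epoch with $\tau_k\ge\theta$. Then
\[
\Tm\le\max\bigl\{T_f+\min\{3T_f,8N\},\ 8\theta\bigr\}.
\]
\end{lemma}
\begin{proof}
We may assume $T_f<\infty$. Epoch $k$ starts in round $s_k$, where $s_0=1$ and $s_{k+1}=s_k+2\tau_k$. Since $\tau_{k+1}\le2\tau_k$, induction gives $2\tau_k\le s_k+1$, and so $s_{k+1}\le2s_k+1$.

Let $k$ be the first index with $s_k\ge T_f$ and $\tau_k\ge\theta$. All later epochs also satisfy these conditions. Hence $\Tm\le s_{k+1}-1\le2s_k$ by \eqref{e:opinion}. If $k=0$, then $\Tm\le2$. Otherwise one of the two conditions fails for $k-1$.

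If $s_{k-1}\le T_f-1$, then $2s_k\le4T_f$ and also $s_{k+1}\le T_f+8N$. If $\tau_{k-1}<\theta$, then $\tau_{k-1}=2^{k-1}$ and $s_k=2^{k+1}-1<4\theta$.
\end{proof}

\subsection{Merging Sets Over One-Way Links}

In this subsection and the next we consider a clean epoch, and ``agent'' means legitimate agent. The first proof adapts \cite[Lemmas 1 and 2]{pr} to batches of $b$ records.

\begin{lemma}\label{l:relay}
Suppose that \Relay\ runs with at most $k$ items, $k\ge1$, for at least $D+\lceil k/b\rceil$ rounds. Then every agent $v$ ends with the record $(\dist(u,v),x)$ for each item $x$, where $u$ is the owner of $x$.
\end{lemma}
\begin{proof}
Records are replaced only by smaller ones. So the position and the due round of a record never decrease while it stays in a list. We claim that, at the start of round $t$, every record with due round less than $t$ has already been broadcast by its holder. This is vacuous for $t=1$.

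Assume the claim for $t$. Every record whose due round was at most $t$ at the start of round $t$ has then been broadcast by the end of that round. This proves the claim for $t+1$ for all old records.

Now let $(\delta+1,x)$ be a record newly stored by $v$ in round $t$. It came from an in-neighbor that held $(\delta,x)$ in a position $\pi$ with $\delta+\lceil\pi/b\rceil=t$. The $\pi-1$ earlier records $(\delta',x')$ of that in-neighbor had due round at most $t$, so they have been broadcast. For each of them, $v$ holds a record of $x'$ that is at most $(\delta'+1,x')$, and hence precedes $(\delta+1,x)$. The new record therefore has position at least $\pi$ and due round at least $t+1$. This proves the claim.

The first entry of a record is the length of a walk from the owner, so a record with the true distance is never replaced. Suppose that an agent at distance $\delta$ from the owner of $x$ holds $(\delta,x)$ at the start of round $\delta+\lceil k/b\rceil$. The record is due no later than that round, so it has been broadcast by the end of it. The lemma follows by induction along a shortest path.
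\end{proof}

\begin{lemma}\label{l:sweep}
Suppose that $n\ge|\LL|$ and that all initial sets in \Sweep\ lie in $\LL$. Then the final set of each agent is the union of its initial set and the final sets of its predecessors. The labels that it broadcasts are exactly those of its final set.
\end{lemma}
\begin{proof}
Cut $\{1,\dots,N\}$ after every multiple of $m\rho$ and after every $m$th element of $\LL$. This makes at most $\lfloor2n/m\rfloor$ cuts. So there are integers $0=f_0\le f_1\le\dots\le f_\nu=N$ such that each interval $(f_{c-1},f_c]$ has length at most $m\rho$ and contains at most $m$ elements of $\LL$.

We show by induction on $a(v)+c$ that $w_v\ge f_c$ after round $a(v)+c$, for $0\le c\le\nu$. This is clear for $c=0$. Let $c\ge1$. Before round $a(v)+c$ we have $w_v\ge f_{c-1}$. Each predecessor $u$ has already announced a marker of at least $f_c$, because $a(u)+c<a(v)+c$. If $w_v<f_c$, then $w=f_c$ satisfies \eqref{e:marker}, since $Y_v\subseteq\LL$. This completes the induction, and so all markers reach $N$.

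When a predecessor $u$ broadcasts a label $x$, its previous marker is less than $x$. By \eqref{e:marker}, the marker of $v$ is still less than $x$ when $x$ enters $Y_v$. Thus every label of the final set $Y_v$ is present before the marker of $v$ passes it, and is broadcast. Both statements follow.
\end{proof}

\begin{lemma}\label{l:collect}
Suppose that $d\ge D$, $n\ge|\LL|$ and $1\le|Z|\le K$. Then \Collect\ returns $\bigcup_{z\in Z}X_z$ at every agent.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:relay}, steps C1 and C2 give each agent $v$ the set $Z$, the root $r$ and all distances in \eqref{e:phi}. The triangle inequality gives $0\le\varphi(v)\le\dist(v,r)\le d$. If $v$ lies on a shortest path from a hub $z$ to $r$, the term of $z$ in \eqref{e:phi} equals $\dist(v,r)$, and so $\varphi(v)=\dist(v,r)$.

The offsets in C3 therefore increase strictly along every such path. By Lemma~\ref{l:sweep}, the root ends C3 with exactly $\bigcup_zX_z$. In C4 the offsets increase strictly along shortest paths from $r$, so every agent ends with this set.
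\end{proof}

\subsection{Routing All Labels to the Hubs}

Here $N\ge N_0$. We bound the length of \Census, record what we need from the landmarks, and then prove correctness.

\begin{lemma}\label{l:length}
\Census\ lasts at most $1000(d+H(n)/B)$ rounds.
\end{lemma}
\begin{proof}
Write $H=H(n)$. From \eqref{e:N0} and $n\ge\sqrt N$ we get
\begin{equation}\label{e:small}
\sqrt n\,\sigma^{6g}\le n/(6\ell).
\end{equation}
In particular $g^6\kappa\le n/\ell$ and $K\le4n/\ell$. Since $b\ge B/(6\ell)$, a phase lasts at most $d+g^6\kappa/b\le d+6H/B$ rounds, and a call of \Relay\ lasts at most $2d+24H/B$ rounds.

Next, $\lceil\log(e\rho)\rceil\le\log(eN/n)+2\le3\log(eN/n)$ and $m\ge B/(3\lceil\log(e\rho)\rceil)$. Hence $n/m\le9H/B$, and a call of \Sweep\ lasts $1+d+\nu\le3d+18H/B$ rounds.

A stage has at most six phases, two calls of \Relay\ and three calls of \Sweep. The seven stages last at most $7(19d+138H/B)$ rounds in total.
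\end{proof}

Let $\mathcal E$ be the event that $|S|\le2|\LL|/\ell$ and that every set $\Out(v,h)$ with at least $\sigma$ elements contains a landmark. This event depends only on the coins and on $\GL$.

\begin{lemma}\label{l:good}
If $|\LL|\ge\sqrt N$, then $\Pr(\mathcal E)\ge1-N^{-\ell}$.
\end{lemma}
\begin{proof}
By the Chernoff bound, $\Pr(|S|>2|\LL|/\ell)\le e^{-|\LL|/(3\ell)}$. For each $v$ the sets $\Out(v,h)$ are nested, so it suffices to hit the first one with at least $\sigma$ elements. That set is missed with probability at most $(1-1/\ell)^\sigma\le e^{-\ell^2}$. Now use a union bound and \eqref{e:N0}.
\end{proof}

\begin{theorem}\label{t:census}
Suppose that $N\ge N_0$, $d\ge D$, $n\ge|\LL|\ge\sqrt N$ and that $\mathcal E$ holds. Then, in a clean epoch, \Census\ returns $\LL$ at every legitimate agent.
\end{theorem}
\begin{proof}
By \eqref{e:N0} we have $|\LL|\ge\sigma$. Strong connectivity then gives $|\Out(v,\sigma-1)|\ge\sigma$ for every $v\in\LL$. Hence $S\ne\emptyset$ and
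\begin{equation}\label{e:near}
\dist(v,S)<\sigma\le g^6\qquad\text{for all }v\in\LL .
\end{equation}
We prove two statements by induction on $j=0,\dots,6$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item After step S3 of stage $j$ there are at most $2n/\ell+jn/(6\ell)\le K$ hubs. All agents obtain the same set $A_j$, which is the union of the hubs' bags after step S4.
\item The set $A_j$ contains every $v\in\LL$ with $\dist(v,S)\le g^j$.
\end{enumerate}
By Lemma~\ref{l:collect}, the second sentence of (a) follows from the first. In step S4 no agent has a predecessor. By Lemma~\ref{l:sweep}, that step passes each bag over exactly one edge, whatever the size of the bag.

Stage $0$ has no phases and creates no hubs, so (a) holds. If $\dist(v,S)\le1$, the label $v$ is in the bag of a landmark after S4, so (b) holds. Now let $j\ge1$, and assume both statements for all earlier stages.

\emph{Proof of (a).} Fix a label and a phase $p\le j$ of stage $j$. If $u\notin A_{p-1}$, then $\Out(u,g^{p-1})$ contains no landmark, by (b) for stage $p-1$. Since $\mathcal E$ holds,
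\begin{equation}\label{e:ball}
|\Out(u,g^{p-1})|<\sigma\qquad\text{for all }u\in\LL\setminus A_{p-1}.
\end{equation}
Let $W_0$ be the set of agents that hold the label at the start of the phase, and define
\[
W_{c+1}=W_c\cup\bigcup_{u\in W_c\setminus A_{p-1}}\Out(u,g^{p-1}).
\]
Since $u\in\Out(u,g^{p-1})$, inequality \eqref{e:ball} gives $|W_{c+1}|\le\sigma|W_c|$.

During the phase, the label moves from $W_0$ along walks of at most $g^p$ edges. Every vertex of such a walk, except possibly the last, is outside $A_{p-1}$. Cutting the walk into at most $g$ pieces of at most $g^{p-1}$ edges shows that it ends in $W_g$. So one phase multiplies the number of holders of the label by at most $\sigma^g$.

Each label starts the stage with one holder, and there are at most six phases. At step S3 the bags therefore have total size at most $n\sigma^{6g}$. By \eqref{e:small}, at most $n\sigma^{6g}/\kappa\le n/(6\ell)$ of them have more than $\kappa$ labels. This proves (a).

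\emph{Proof of (b).} Let $\dist(v,S)\le g^j$. A shortest path from $v$ to $S$ has at most $\min\{g^j,d\}$ edges. Let $y$ be its first vertex in $A_{j-1}$. Such a vertex exists because $S\subseteq A_{j-1}$ by (b) for stage $j-1$. We describe a route for the label $v$ in two parts, either of which may be empty.

The first part follows the path from $v$ to $y$, one edge in each of the initial hops of phase $j$. All its senders are outside $A_{j-1}$.

For the second part, recall that $y\in A_{j-1}$. So in stage $j-1$ the label $y$ went from agent $y$ to some hub $z$ by a chain of broadcasts. These took place at increasing times, in hops of the phases $j-1,\dots,1$ and possibly in step S4. After phase $j$, stage $j$ repeats exactly this schedule, with the same sets $A_{j-2},\dots,A_0$. The second part uses the same chain at the corresponding times.

On the whole route, every sender in a phase $p$ is outside $A_{p-1}$. So the label $v$ follows the route to $z$, unless it reaches a sender that withholds its bag because the bag has more than $\kappa$ labels. In the first case, $z$ is still a hub in stage $j$. In the second case, that sender holds $v$ and is a hub after S3, because bags only grow within a stage. In both cases $v\in A_j$ by (a). This proves (b).

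Finally, \eqref{e:near} and (b) give $\LL\subseteq A_6$, and Lemma~\ref{l:sound} gives $A_6\subseteq\LL$.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Exact learning in finite time]\label{t:finite}
Let Assumptions~\ref{a:conn} and~\ref{a:trust} hold and let $B\ge3\ell$. For every behavior of the malicious agents and every outcome of the coins,
\begin{equation}\label{e:sure}
\Tm\le\max\Bigl\{T_f+\min\{3T_f,8N\},\ 8\bigl(D+\lceil|\LL|/b\rceil\bigr)\Bigr\}.
\end{equation}
Consequently, $\Pr(\Tm>t+16N)\le N^2e^{-2\varepsilon^2t}$ for all integers $t\ge1$. For all $i\in\LL$, $q\in V$ and $t\ge\Tm$ we have $o_{iq}(t)=\mathbf 1_{\{q\in\LL\}}$.
\end{theorem}
\begin{proof}
Let $\theta=D+\lceil|\LL|/b\rceil\le2N$. In a clean epoch with $\tau_k\ge\theta$, the first half delivers all of $\LL$ to every legitimate agent by Lemma~\ref{l:relay}. By Lemma~\ref{l:sound} the outputs equal $\LL$. Lemma~\ref{l:epochs} gives \eqref{e:sure}, and hence $\Tm\le T_f+16N$. The tail bound follows from Lemma~\ref{l:Tf}. The last statement holds because the opinions take values in $\{0,1\}$.
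\end{proof}

Thus the opinions converge almost surely and, being bounded, in every $r$th mean. These are the conclusions of \cite[Theorems 2 and 3]{source}, obtained here without assuming that malicious agents are observed. The next theorem sharpens the dependence on $B$.

\begin{theorem}[Learning time]\label{t:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{a:conn} and~\ref{a:trust} hold and let $B\ge3\ell$. With probability at least $1-N^{-\ell}$ over the coins, for every behavior of the malicious agents,
\begin{equation}\label{e:fast}
\Tm\le\max\bigl\{4T_f,\ C\bigl(D+H(|\LL|)/B\bigr)\bigr\}.
\end{equation}
Moreover, for every such behavior,
\[
\EE[\Tm]\le C\left(\frac{\log N}{\varepsilon^2}+D+\frac{H(|\LL|)}{B}\right).
\]
\end{theorem}
\begin{proof}
Write $H=H(|\LL|)$, and recall that $|\LL|/b\le6\ell|\LL|/B$. If $N<N_0$, then $\ell|\LL|\le\lceil\log N_0\rceil H$. If $|\LL|<\sqrt N$, then $\ell|\LL|\le2H$. In both cases \eqref{e:fast} follows from \eqref{e:sure} for all outcomes of the coins.

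Otherwise, suppose that $\mathcal E$ holds. By Lemma~\ref{l:good} this has probability at least $1-N^{-\ell}$. Let $\theta=\min\{2N,2000(D+H/B)\}$ and consider a clean epoch with $\tau_k\ge\theta$. If $\tau_k=2N$, the first half delivers $\LL$. If not, then $\tau_k\ge2000(D+H/B)$. In that case \Census\ runs with $d\ge D$ and $n\ge|\LL|$, fits in the second half by Lemma~\ref{l:length}, and delivers $\LL$ by Theorem~\ref{t:census}. Lemmas~\ref{l:sound} and~\ref{l:epochs} now give \eqref{e:fast}.

For the exceptional coin outcomes, \eqref{e:sure} still gives $\Tm\le\max\{4T_f,16N\}$. Therefore
\begin{equation}\label{e:mean}
\EE[\Tm]\le4\EE[T_f]+C(D+H/B)+16N^{1-\ell}.
\end{equation}
Apply Lemma~\ref{l:Tf}, note that $\varepsilon\le1/2$, and enlarge $C$.
\end{proof}

\begin{remark}
The constant $N_0$ in \eqref{e:N0} is enormous, and $C$ is of order $\log N_0$. Theorem~\ref{t:main} is meant to settle the order of the learning time. At practical sizes the relevant bound is \eqref{e:sure}. It has small constants and loses a factor $O(\log N)$ only in the bandwidth term.
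\end{remark}

\begin{corollary}[Arbitrary message size]\label{c:small}
For every $B\ge1$ there is a protocol that, under Assumptions~\ref{a:conn} and~\ref{a:trust}, satisfies
\[
\EE[\Tm]=O\!\left(\frac{\log N}{\varepsilon^2}+D\left\lceil\frac\ell B\right\rceil+\frac{H(|\LL|)}B\right).
\]
\end{corollary}
\begin{proof}
We may assume $B<3\ell$. Simulate each round of the protocol with $3\ell$-bit messages by a group of $\gamma=\lceil3\ell/B\rceil\le6\ell/B$ rounds. Apply the trust test and update the opinions at the end of each group. The tests are correct from simulated round $\lceil T_f/\gamma\rceil$ onward. The proof of \eqref{e:mean} gives
\[
\EE[\Tm]\le4\EE[T_f]+20\gamma+C\gamma\bigl(D+H(|\LL|)/(3\ell)\bigr),
\]
and Lemma~\ref{l:Tf} finishes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}[Lower bound for all protocols]\label{t:lower}
Let $N\ge32$, $4\le n\le N$, $2\le D_0<n$ and $B\ge1$ be integers, and let $0<\varepsilon\le1/4$. For every protocol there is an instance satisfying Assumptions~\ref{a:conn} and~\ref{a:trust}, with $|\LL|\le n$ and $D\le D_0$, on which
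\[
\EE[\Tm]\ge\max\left\{\frac{\ln(N/2)}{128\,\varepsilon^2},\ \frac{D_0}4,\ \frac{H(n)}{128\,B}\right\}.
\]
This holds even if the agents know $G$ and $\varepsilon$, the observations are independent, and every malicious agent is observed.
\end{theorem}
\begin{proof}
Let $\lambda=\min\{D_0,\lfloor n/2\rfloor\}$, so that $\lambda\ge2$ and $\lambda\ge D_0/2$. Agents $1,\dots,\lambda$ form a path. The other $M=N-\lambda\ge N/2\ge16$ agents are leaves attached to agent $\lambda$. All links are two-way. Let $\LL=\{1,\dots,\lambda\}\cup U$, where $U$ is a nonempty set of at most $n/4$ leaves. Then $|\LL|\le n$ and $D=\lambda\le D_0$.

The observations are independent Bernoulli variables, with mean $1/2+\varepsilon$ for a legitimate sender and $1/2-\varepsilon$ for a malicious one. A malicious leaf runs the protocol faithfully, on observations that it draws itself from the legitimate distribution. So $U$ affects the execution only through the observations of the leaves made by agent $\lambda$.

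We choose $U$ at random. Suppose that, in each round $t\le x$, agent $1$ identifies $U$ with probability at most $1/2$. Then $\Pr(\Tm\ge x)\ge1/2$, and some value of $U$ has $\EE[\Tm]\ge x/2$. We use this three times.

\emph{Noise.} Let $U$ be a single uniformly random leaf. Let $P_U$ be the law of the observations of the leaves in the first $t$ rounds, and let $Q$ be their law when all leaves are malicious. Then
\[
\mathrm{KL}(P_U\,\|\,Q)=2\varepsilon t\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2t .
\]
This bounds the mutual information between $U$ and the view of agent $1$. By Fano's inequality, the success probability is at most $(16\varepsilon^2t+\ln2)/\ln M$. This is at most $1/2$ for $t\le\ln M/(64\varepsilon^2)$.

\emph{Distance.} Keep the same distribution of $U$. Agent $\lambda$ makes its first observations after sending its first message. So the view of agent $1$ is independent of $U$ through round $\lambda-1$. Its success probability in those rounds is at most $1/M$. Hence $\Pr(\Tm\ge\lambda)\ge1/2$, which gives the bound $\lambda/2\ge D_0/4$.

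\emph{Bandwidth.} Let $U$ be a uniformly random set of $k=\lfloor n/4\rfloor$ leaves, and put $\Lambda=\log\binom Mk\ge\log M\ge4$. We have
\[
\Lambda\ge k\log(M/k)\ge\frac n8\log\frac{2N}n\ge\frac{H(n)}{16}.
\]
The only other agent that agent $1$ hears is agent $2$, which is always legitimate. So the coins and observations of agent $1$ are independent of $U$. Given them, its classification in round $t$ is determined by $t$ strings of at most $B$ bits, and takes at most $2^{2Bt}$ values. Its success probability is at most $2^{2Bt-\Lambda}$. This is at most $1/2$ for $t\le\Lambda/(4B)$.
\end{proof}

\begin{corollary}[Minimax learning time]
Let the parameters be as in Theorem~\ref{t:lower}, and suppose that $B\ge\ell$ or $D_0\le H(n)/\ell$. Consider all instances that satisfy Assumptions~\ref{a:conn} and~\ref{a:trust} with $|\LL|\le n$ and $D\le D_0$, and all malicious behaviors. Over this class, the minimax value of $\EE[\Tm]$ is
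\[
\Theta\!\left(\frac{\log N}{\varepsilon^2}+D_0+\frac{n\log(eN/n)}B\right).
\]
This order is attained by a protocol that does not depend on $n$, $D_0$ or $\varepsilon$.
\end{corollary}
\begin{proof}
Under either hypothesis, $D_0\lceil\ell/B\rceil\le D_0+H(n)/B$. Combine Corollary~\ref{c:small}, the monotonicity of $H$ and Theorem~\ref{t:lower}.
\end{proof}

\section{Case Studies}

We close with two analytical examples. The first concerns the speed of the averaging rule, and the second concerns the connectivity assumptions.

\subsection{The Averaging Rule Can Be Exponentially Slow}

In the protocol of \cite{source}, all opinions start at $o_{iq}(0)=1$ and in-neighbors are judged as in \eqref{e:opinion}. For $q\notin\Nin$, the opinion $o_{iq}(t)$ is the average of $o_{jq}(t-1)$ over the $j\in\Nin$ with $\beta_{ij}(t)\ge0$. The next result shows that no better analysis of this rule can give a polynomial time bound.

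\begin{proposition}
For every $N\ge6$ there is an instance satisfying the assumptions of \cite{source}, with noiseless observations and in-degrees at most $4$, on which the averaging rule has $\Tm\ge2^{N-5}$. On this instance our protocol with $B\ge3\ell$ has $\Tm\le16N$.
\end{proposition}
\begin{proof}
Let $n=N-1$ and $\LL=\{1,\dots,n\}$. The legitimate in-neighbors of $i$ are $\{i-1,i,i+1,i+2\}\cap\LL$. The malicious agent $q=N$ is heard only by agent $1$. Observations equal $1$ for legitimate senders and $0$ for $q$, so $T_f=1$. The second statement now follows from \eqref{e:sure}.

For the averaging rule, put $x_i(t)=1-o_{iq}(t)$. We show by induction on $t$ that
\[
x_i(t)\le2^{1-i}+t\,2^{3-n}.
\]
This is clear for $t=0$ and for $i=1$. For $2\le i\le n-2$, the average of $2^{1-j}$ over the in-neighbors $j$ of $i$ is $\frac{15}{16}2^{1-i}$, which gives the induction step. For $i\ge n-1$, every in-neighbor $j$ has $2^{1-j}\le2^{3-n}$, so $x_i(t+1)\le(t+1)2^{3-n}$.

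Thus $x_n(t)\le(1+4t)2^{1-n}\le1/2$ for all integers $t<2^{n-4}$. Agent $n$ trusts $q$ in all of these rounds.
\end{proof}

\subsection{Necessity of Assumption~\ref{a:conn}}

An example in \cite{source} shows that the averaging rule can fail when a malicious agent is unobserved. By Theorem~\ref{t:finite}, this is a limitation of that rule only. Strong connectivity is different: no further network can be added to the class on which we guarantee learning.

\begin{proposition}
Suppose that a protocol has $\Tm<\infty$ almost surely on every instance satisfying Assumptions~\ref{a:conn} and~\ref{a:trust}. Let $G$ and $\LL$ be such that $\GL$ is not strongly connected. Then, with noiseless observations and malicious agents that send blank messages, the protocol has $\Tm=\infty$ almost surely.
\end{proposition}
\begin{proof}
Let $\LL'\subsetneq\LL$ be a strongly connected component of $\GL$ that no edge enters from $\LL\setminus\LL'$. Consider a second instance on $G$ whose legitimate set is $\LL'$, again with noiseless observations and blank malicious messages. It satisfies both assumptions. So in the second instance the agents of $\LL'$ almost surely distrust $\LL\setminus\LL'$ from some round onward.

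Every agent outside $\LL'$ that is heard in $\LL'$ is malicious in both instances. The views of the agents in $\LL'$ therefore have the same law in both. In the first instance they almost surely distrust some legitimate agent forever.
\end{proof}

\section{Conclusion}

For synchronous networks with strongly connected legitimate agents and messages of at least $\log_2N$ bits, the minimax time to learn trust is, up to a constant factor, the sum of three terms. They are the time to test the in-neighbors, the time to cross the network, and the time to transmit the answer over one link. One protocol attains this order without knowing the diameter, the number of legitimate agents or the quality of the observations. For shorter messages, our bounds match when the diameter is at most $H(n)/\ell$, and otherwise differ by a factor of at most $O(\ell/B)$. Closing this gap, and attaining the optimal order without coins, remain open.

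\end{document}
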